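# Approximation Thresholds for Clustering to Minimize a Function of the Diameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $k\ge 3$ of clusters is fixed and distances are metric, the sum of the cluster diameters can be minimized exactly in polynomial time, while the largest diameter is NP-hard to approximate below a factor of 2. We ask what happens for an arbitrary symmetric nondecreasing function $f$ of the diameters. We define an explicit number $\rho(f)$ and give one quasi-polynomial time algorithm that achieves the ratio $\rho(f)$ for every $f$. Under the Rich 2-to-1 Conjecture, every smaller ratio is NP-hard. For three clusters we determine the threshold of every $f$ with no conjecture and with a polynomial time algorithm; for the sum of squared diameters it is $1+1/\sqrt3$. For the sum of the $\ell$ largest of $k$ diameters, the threshold is $\min\{2,\lfloor (k+\ell)/2\rfloor/\ell\}$. Partitioning into three clusters of prescribed diameters is NP-complete when the three bounds are the sides of a nondegenerate triangle, and polynomial otherwise.

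**CR Classification:** F.2.2, G.2.2

**Key words:** clustering, diameter, approximation threshold, list colouring, clique separators

## 1. Introduction

### 1.1 Motivation

Doddi, Marathe, Ravi, Taylor and Widmayer [10] study the sum of diameters as an alternative to the largest diameter, which tends to dissect natural clusters. Many objectives lie between these two, such as the sum of squared diameters or the sum of the few largest diameters.

Their paper recalls two settings where the choice has no effect on tractability. Any monotone function of the diameters can be minimized in polynomial time for two clusters [19], and also for a fixed number of clusters in the plane [7]. In a general metric with three or more clusters the choice does matter. We ask how the best achievable approximation ratio depends on the function.

### 1.2 Problem Formulation and Previous Work

Let $V$ be a set of $n$ nodes with nonnegative rational distances $\omega(u,v)$ that satisfy the triangle inequality. We write $\mathrm{DIA}(C)$ for the largest distance within $C$, with $\mathrm{DIA}(\emptyset)=0$, and $[k]$ for $\{1,\dots,k\}$. Throughout, $k$ is fixed. An **objective** is a symmetric function $f:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$ that is nondecreasing in each argument.

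**Clustering to Minimize a Function of the Diameters (CMFD($f$))**

*Instance:* A set $V$ with distances $\omega$ as above.

*Requirement:* Find a partition of $V$ into possibly empty clusters $C_1,\dots,C_k$ that minimizes $f(\mathrm{DIA}(C_1),\dots,\mathrm{DIA}(C_k))$.

A clustering **meets** a vector $D$ if its clusters can be numbered so that $\mathrm{DIA}(C_i)\le D_i$ for all $i$. Our algorithms generate candidate clusterings without looking at $f$ and then return the best one. Comparing two values of $f$ counts as one step.

The fixed-$k$ algorithm of [10] replaces each optimal cluster by a ball. This at most doubles each diameter, so the idea gives ratio 2 for every norm. For the largest diameter this is optimal already at $k=3$, by the reduction from graph colouring [6], [16].

For the sum, Behsaz and Salavatipour [2] gave an exact $n^{O(k^2)}$ time algorithm. The time was reduced to $n^{O(k)}$ by Banerjee, Bartal, Gottlieb and Hovav [1], and to $n^{k+O(1)}$ by Grandoni, Gupta and Yadav [17].

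The work closest to ours is [1], which also considers the sum of $p$-th powers of the diameters. It proves hardness for $k\ge3$ when $p>\log_2 3$. For $1<p\le\log_2 3$ it rules out time $n^{o(k)}$ under the Exponential Time Hypothesis, which leaves each fixed $k$ unresolved.

### 1.3 Summary of Results

1. For every $k$ and $f$, we achieve the ratio $\rho(f)$ of Definition 2 in time $n^{O(\log n)}$ (Theorem 1). Assuming the Rich 2-to-1 Conjecture, every smaller ratio is NP-hard (Theorem 5). No other result of ours uses this conjecture.

2. For $k=3$ and every $f$, the threshold is given by a minimum of five terms. It is achieved in polynomial time (Theorem 2), and every smaller ratio is NP-hard (Proposition 1).

3. For fixed bounds $D_1\ge\dots\ge D_k>0$, deciding whether some clustering meets $D$ is polynomial if $k\le2$, or if $k=3$ and $D_1\ge D_2+D_3$. It is NP-complete in all other cases (Theorem 3).

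4. For the sum of $p$-th powers of three diameters, the threshold is
$$\frac{2^p}{2+\big((2^p-1)^{1/p}-1\big)^p}.$$
It exceeds 1 for every $p>1$ and is a lower bound for every $k\ge 3$ (Corollary 1). This settles the range left by [1].

5. For the sum of the $\ell$ largest of $k$ diameters, the threshold is $\min\{2,\lfloor(k+\ell)/2\rfloor/\ell\}$, and it is achieved in polynomial time (Theorem 6). The lower bound uses the hardness of approximate colouring proved in recent preprints [12], [21].

### 1.4 Other Related Work

Norms of cluster radii are studied in [13], [20]. Geometric inapproximability of the largest diameter with few clusters is studied in [14].

We borrow several ideas. The use of 2-SAT is due to Hansen and Jaumard [19], and the witness pairs of Lemma 3 are from [2]. Feder, Hell, Klein and Motwani [11] applied quasi-polynomial branching and clique separators to list partitions of graphs, and both methods reappear in Section 3.

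The Rich 2-to-1 Conjecture is due to Braverman, Khot and Minzer [5], who also compare pulled-back and product measures as we do in Lemma 9. It has been applied to colouring [4] and to a dichotomy for promise problems [3]. Lemma 10 is a version, for several graphs at once, of the colouring results in [4], [9].

### 1.5 Organization

Section 2 develops the tools and defines $\rho(f)$. Section 3 contains the algorithms and Section 4 the matching lower bounds. Section 5 treats two families of objectives, and Section 6 lists open questions.

## 2. Preliminaries

### 2.1 Lists of Size Two

LEMMA 1 ([19]). *Suppose we are given bounds $D_1,\dots,D_k$ and, for each node $x$, a list $L(x)\subseteq[k]$ of size at most two. In $O(n^2)$ time we can assign each node an index from its list so that nodes assigned $i$ are pairwise within distance $D_i$, or report that this is impossible.*

PROOF. The choice at a node is a Boolean variable, and each forbidden pair of choices is a 2-SAT clause. □

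### 2.2 A Merging Lemma for Three Clusters

Call two nonempty clusters $A,B$ **close** if $\mathrm{DIA}(A\cup B)\le \mathrm{DIA}(A)+\mathrm{DIA}(B)$. This is the inequality behind the merging lemma of [10]. A clustering is **sparse** if no three of its clusters are pairwise close.

LEMMA 2. *The union of three pairwise close clusters with diameters $a\ge b\ge c$ has diameter at most $a+b$.*

PROOF. Any two of its nodes lie in the union of two of the clusters. □

LEMMA 3. *In polynomial time we can generate a family of clusterings such that the diameter vector of every sparse clustering is met by a member of the family.*

PROOF. Consider a sparse clustering with diameters $D_i$. Put one node of each nonempty $C_i$ into a set $W_i$. For each pair of nonempty clusters $C_i,C_j$ that is not close, there are $u\in C_i$ and $v\in C_j$ with $\omega(u,v)>D_i+D_j$. Add $u$ to $W_i$ and $v$ to $W_j$. We enumerate the $n^{O(k^2)}$ possibilities for the $D_i$ and $W_i$.

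Let $L(x)$ consist of those $i$ for which $W_i\neq\emptyset$ and $x$ is within $D_i$ of every node of $W_i$. It contains the index of the cluster of $x$. By the triangle inequality, the clusters indexed by $L(x)$ are pairwise close. Hence $|L(x)|\le2$, and Lemma 1 applies. □

### 2.3 Templates and the Threshold

DEFINITION 1. A **template** $T=(H,D,M)$ consists of a graph $H$ on $[k]$ and nonnegative rationals $D_1,\dots,D_k,M$. A **walk** is a nonempty sequence $i_1,\dots,i_r$ whose consecutive terms are equal or adjacent in $H$. Its weight is $D_{i_1}+\dots+D_{i_r}$.

For nonempty cliques $L,L'$ of $H$, let $\beta(L,L')$ be the minimum of $M$ and the weights of all walks *with at least two terms* that start in $L$ and end in $L'$. For $S\subseteq L\cap L'$, let
$$\beta_S(L,L')=\min\big(\{\beta(L,L')\}\cup\{D_i:i\in S\}\big).$$

A **type** of $T$ is a vertex $i$, an ordered edge $(i,j)$, or a triangle of $H$. Let $L_\tau$ be the set of vertices of the type $\tau$. For types $\tau,\tau'$ put
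$$S(\tau,\tau')=\begin{cases}L_\tau\cap L_{\tau'}&\text{if $\tau$ or $\tau'$ is a vertex,}\\ \{i\}&\text{if both are ordered edges with first entry $i$,}\\ \emptyset&\text{otherwise,}\end{cases}$$
and let $\Delta(\tau,\tau')=\beta_{S(\tau,\tau')}(L_\tau,L_{\tau'})$.

The types form a clustering instance of size $O(k^3)$, in which a type may have positive distance from itself. The threshold compares the optimum of this small instance with $f(D)$.

DEFINITION 2. For a map $\chi$ from types to $[k]$, let $E_\alpha(\chi)$ be the maximum of $\Delta(\tau,\tau')$ over all $\tau,\tau'\in\chi^{-1}(\alpha)$, including $\tau=\tau'$. An empty maximum is 0. Let
$$F(T)=\min_\chi f(E_1(\chi),\dots,E_k(\chi)).$$
Then $\rho(f)$ is the least $r\ge1$ such that $F(T)\le r f(D)$ for every template $T=(H,D,M)$, or $\infty$ if there is no such $r$.

OBSERVATION 1. Send each type to one of its vertices, choosing the first entry for an ordered edge. This shows that $F(T)\le f(2D)$ for every template, and that $F(T)\le f(D)$ when $H$ has no triangle. □

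### 2.4 Transformation from List Colouring

LEMMA 4. *Fix a template. Give each node $p$ of a set $V$ a nonempty clique $L(p)$ of $H$, and each pair of distinct nodes a set $S(p,q)=S(q,p)\subseteq L(p)\cap L(q)$. Define*
$$\omega(p,q)=\beta_{S(p,q)}(L(p),L(q)).$$
*Then $\omega$ satisfies the triangle inequality. Moreover, if $g:V\to[k]$ is such that $g(p)=g(q)=i$ implies $i\in S(p,q)$ for all $p\ne q$, then the classes of $g$ meet $D$.*

PROOF. Each distance $\omega(p,q)$ is either $M$ or the weight of a walk from $L(p)$ to $L(q)$, possibly with one term. Take distinct nodes $p,z,q$. If $\omega(p,z)$ or $\omega(z,q)$ equals $M$, the inequality follows from $\omega(p,q)\le M$.

Otherwise concatenate the two walks. Since $L(z)$ is a clique, the result is a walk, and it has at least two terms. So $\omega(p,z)+\omega(z,q)\ge\beta(L(p),L(q))\ge\omega(p,q)$. The second statement is immediate from the definition. □

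For a graph $Q$ whose nodes carry such lists, the **instance of $Q$** uses $S(p,q)=\emptyset$ on edges and $S(p,q)=L(p)\cap L(q)$ on non-edges. Every proper list colouring of $Q$ then gives a clustering that meets $D$.

## 3. Approximating CMFD

### 3.1 Algorithm Overview

The algorithm guesses the optimal diameters and keeps, for each node, a list of clusters that might contain it. For $i,j\in[k]$, possibly equal, let
$$R_{ij}=\{z\in V: i,j\in L(z)\}.$$
A triple $(x,i,j)$ is **heavy** if $i\in L(x)$, $R_{ij}\ne\emptyset$, and at least half of the nodes of $R_{ij}$ are farther than $D_i$ from $x$. We branch until no triple is heavy. At that point each node can be given a type, and it suffices to cluster the types.

**APPROX-CMFD**

*Input:* An instance $(V,\omega)$. *Output:* A clustering of cost at most $\rho(f)$ times the optimum.

1. For each $k$-tuple $D$ of distances, zero included, call REFINE with every list equal to $[k]$.
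2. Return the best candidate generated.

**REFINE($L$)**

1. While there are $x,y,i$ with $L(x)=\{i\}$, $i\in L(y)$ and $\omega(x,y)>D_i$, delete $i$ from $L(y)$. If some list is empty, return.
2. If there is a heavy triple $(x,i,j)$, make the following two recursive calls and return.
   - (a) Call REFINE with $i$ deleted from $L(x)$.
   - (b) Call REFINE with $i$ deleted from $L(y)$ for every $y$ with $\omega(x,y)>D_i$.
3. Apply Lemma 1 to the nodes whose lists have size exactly two. If it fails, return.
4. Give each node a type. A node with list $\{i\}$ gets type $i$. A node with list $\{i,j\}$ that was assigned $i$ gets type $(i,j)$. Any other node gets an arbitrary three-element subset of its list.
5. For each map $\chi$ from types to $[k]$, generate the candidate that puts the nodes of type $\tau$ in cluster $\chi(\tau)$.

### 3.2 Correctness of the Algorithm

LEMMA 5. *For fixed $k$, APPROX-CMFD runs in time $n^{O(\log n)}$.*

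PROOF. Each recursive call deletes a list entry, so the depth is at most $nk$. The sets $R_{ij}$ never grow, and a call of kind (b) removes at least half of a nonempty one. Hence a path of the recursion has at most $k^2(1+\log_2 n)$ calls of kind (b). A path is determined by its length and the positions of these calls. Each call takes polynomial time. □

When a call reaches Step 4, its **template** is $(H,D,\mathrm{DIA}(V))$, where distinct $i,j$ are adjacent in $H$ if $R_{ij}\neq\emptyset$. Every list is a clique of $H$, so the assigned types are types of this template.

LEMMA 6. *If Step 4 gives nodes $x,y$ the types $\tau,\tau'$, then $\omega(x,y)\le\Delta(\tau,\tau')$.*

PROOF. If $i\in S(\tau,\tau')$, then $\omega(x,y)\le D_i$ by Step 1 or Step 3. Also $\omega(x,y)\le\mathrm{DIA}(V)$. It remains to bound $\omega(x,y)$ by the weight of any walk $i_1,\dots,i_r$ with $r\ge2$, $i_1\in L(x)$ and $i_r\in L(y)$.

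Put $x_1=x$. Suppose $s<r$ and $i_s\in L(x_s)$. The set $R_{i_si_{s+1}}$ is nonempty, either by adjacency or because it contains $x_s$. No triple is heavy, so more than half of this set is within $D_{i_s}$ of $x_s$. Choose $x_{s+1}$ among these nodes; its list contains $i_{s+1}$.

At the last step, more than half of $R_{i_{r-1}i_r}$ is also within $D_{i_r}$ of $y$, so we can choose $x_r$ to satisfy both conditions. The triangle inequality along $x_1,\dots,x_r,y$ gives the bound. □

LEMMA 7. *If $D$ is the diameter vector of a clustering, then some call made for $D$ reaches Step 5.*

PROOF. Initially every list contains the index of the node's cluster. Step 1 preserves this property. In Step 2 it is preserved by (a) if $x\notin C_i$ and by (b) if $x\in C_i$. Following these calls, no list becomes empty and Step 3 succeeds. □

Apply Lemma 7 to an optimal clustering, and let $T$ be the template of the resulting call. By Lemma 6, the candidate for $\chi$ meets $E(\chi)$. So some candidate costs at most $F(T)\le\rho(f)f(D)$.

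THEOREM 1. *For every fixed $k$ and every objective $f$ with $\rho(f)<\infty$, APPROX-CMFD is a $\rho(f)$-approximation algorithm for CMFD($f$) with running time $n^{O(\log n)}$.* □

### 3.3 A Polynomial Time Algorithm for Three Clusters

We use Tarjan's decomposition by clique separators [22]. Given a connected graph on $n$ vertices, it finds in $O(n^3)$ time at most $n$ induced subgraphs, called *atoms*. Every clique lies in some atom, and no atom can be disconnected by deleting a clique.

LEMMA 8. *Let $a\ge b\ge c\ge 0$ and $a\ge b+c$. In $O(n^4)$ time we can find a clustering that meets $(a,b,c)$, if there is one.*

PROOF. A node within distance $a$ of all nodes can always be added to the first cluster, so we set these nodes aside. Each remaining node has a remaining *partner* at distance greater than $a$.

Let $(C_1,C_2,C_3)$ be a solution. The case $C_3=\emptyset$ is handled by Lemma 1. Otherwise guess $w\in C_3$, and let $Z\supseteq C_3$ be the set of nodes within distance $c$ of $w$. Let $\Gamma$ be the graph on $Z$ that joins nodes at distance at most $c$. It is connected, and $C_3$ is a clique of it.

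We claim that $\Gamma$ has no edge between $C_1$ and $C_2$. Let $z\in C_1\cap Z$ have partner $y$. Then $y\notin C_1$. Also $y\notin Z$, since $\mathrm{DIA}(Z)\le2c\le a$. So $y\in C_2$, and every $z'\in C_2$ satisfies
$$\omega(z,z')\ge\omega(z,y)-\omega(y,z')>a-b\ge c.$$

Guess an atom $Y\supseteq C_3$. By the claim, if $Y$ intersected both $C_1$ and $C_2$, then deleting $C_3$ would disconnect it. So we may give all of $Y$ the list $\{1,3\}$, or all of $Y$ the list $\{2,3\}$, and give every other node the list $\{1,2\}$. In total we need $n$ decompositions and $O(n^2)$ applications of Lemma 1. □

For $a\ge b\ge c\ge0$, let $\mathcal A(a,b,c)$ consist of the five vectors
$$(a+b,0,0),\quad(a+c,b,0),\quad(a,b+c,0),\quad(a,b,2c),\quad(\max\{a,b+c\},b,c).$$
Let $\rho_3(f)$ be the least $r\ge1$ such that
$$\min_{E\in\mathcal A(a,b,c)}f(E)\le r\,f(a,b,c)\qquad\text{for all rational }a\ge b\ge c\ge0,$$
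or $\infty$ if there is none.

THEOREM 2. *For $k=3$ and every objective $f$ with $\rho_3(f)<\infty$, CMFD($f$) has a polynomial time $\rho_3(f)$-approximation algorithm.*

PROOF. Guess the diameters $a\ge b\ge c$ of an optimal clustering. If it is sparse, Lemma 3 finds an optimal solution. Otherwise its clusters are pairwise close, and we meet all five vectors.

Merging all three clusters, or the third with one of the other two, gives clusterings that meet the first three vectors, by Lemma 2 and closeness. These have at most two nonempty clusters, so Lemma 3 covers them.

For the fourth vector, guess $w\in C_3$ and take the ball of radius $c$ around $w$ as the third cluster. The other nodes lie in $C_1\cup C_2$ and can be split by Lemma 1. The fifth vector is met using Lemma 8. □

## 4. Non-Approximability Results

Each reduction below uses a fixed finite set of distances, so no assumption on the computability of $f$ is needed.

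### 4.1 Three Clusters

PROPOSITION 1. *For $k=3$, every objective $f$ and every $1\le r<\rho_3(f)$, it is NP-hard to approximate CMFD($f$) within a factor $r$.*

PROOF. Choose rational $a\ge b\ge c$ with $f(E)>rf(a,b,c)$ for all $E\in\mathcal A(a,b,c)$. The fourth vector shows that $c>0$. Use the template with $H$ a triangle, $D=(a,b,c)$ and $M=2a$. Here
$$\beta(L,L')=\min_{i\in L}D_i+\min_{i\in L'}D_i.$$

We reduce from 3-colourability of a graph $G$. The graph $Q$ has the following parts.

- For each $i\in[3]$, four isolated nodes with list $\{i\}$, called $i$-*anchors*.
- For each vertex $u$ of $G$, a node $z_u$ with list $\{1,2,3\}$.
- For each edge $uv$ of $G$, the edge $z_uz_v$ and a path $z_u,x,y,z_v$ through two new nodes with list $\{1,2\}$.

A proper 3-colouring of $G$ extends along every path. So in that case the instance of $Q$ has a clustering that meets $(a,b,c)$.

Now suppose that $G$ is not 3-colourable, and take any clustering. We show that its diameters, suitably ordered, are at least the entries of some vector of $\mathcal A(a,b,c)$. For each $i$, choose a cluster $K_i$ containing two $i$-anchors, so that $\mathrm{DIA}(K_i)\ge D_i$. For $i\neq j$, an $i$-anchor and a $j$-anchor are at distance $D_i+D_j$. The following table covers six cases.

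| Case | Lower bound on the diameters |
|---|---|
| $K_1=K_2$ | $(a+b,0,0)$ |
| $K_1=K_3\ne K_2$ | $(a+c,b,0)$ |
| $K_2=K_3\ne K_1$ | $(a,b+c,0)$ |
| all distinct, $\mathrm{DIA}(K_1)\ge b+c$ | $(\max\{a,b+c\},b,c)$ |
| all distinct, $\mathrm{DIA}(K_2)\ge b+c$ | $(a,b+c,0)$ |
| all distinct, $\mathrm{DIA}(K_3)\ge 2c$ | $(a,b,2c)$ |

Suppose none of them applies, and consider a path $z_u,x,y,z_v$. The nodes $x,y$ are at distance $b+c\ge2c$ from the 3-anchors, so they avoid $K_3$. Each edge of the path has length at least $b+c$, so its ends lie in different clusters. Thus one of $x,y$ lies in $K_1$ and the other in $K_2$, and neither of these clusters contains both $z_u$ and $z_v$. Nor does $K_3$, since $\omega(z_u,z_v)=2c$. The clusters therefore 3-colour $G$, a contradiction. □

### 4.2 Prescribed Diameters

THEOREM 3. *Fix rationals $D_1\ge\dots\ge D_k>0$. Deciding whether some clustering meets $D$ is polynomial if $k\le2$, or if $k=3$ and $D_1\ge D_2+D_3$. Otherwise it is NP-complete.*

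PROOF. Lemmas 1 and 8 give the algorithms. If $k=3$ and $D_1<D_2+D_3$, then every vector of $\mathcal A(D)$ has a larger maximum or a larger sum than $D$. So the preceding reduction proves hardness.

For $k\ge4$, let $H$ have the edges $12,13,14,34$, and let $M=2D_1$. Given $G$, let $Q$ have $k+1$ isolated anchors with list $\{i\}$ for each $i\in[k]$, and a node $z_u$ with list $\{1,3,4\}$ for each vertex $u$. For each edge $uv$, join $z_u$ and $z_v$ in three ways:

- by an edge;
- by a short path whose inner lists are $\{1,2\},\{1,2\}$;
- by a long path whose inner lists are $\{1,3\},\{1,2\},\{1,2\},\{1,3\}$.

Any distinct colours at $z_u$ and $z_v$ extend properly along both paths. So if $G$ is 3-colourable, the instance of $Q$ has a clustering that meets $D$.

Conversely, suppose $\mathrm{DIA}(C_i)\le D_i$ for all $i$. We show by induction, renumbering clusters with equal bounds, that $C_i$ contains only nodes with $i$ in their lists. Some cluster contains two $i$-anchors, so its bound is at least $D_i$. It is not among $C_1,\dots,C_{i-1}$, so we may call it $C_i$. Every node without $i$ in its list is farther than $D_i$ from these anchors, which completes the induction.

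Now consider an edge $uv$ of $G$. Since $\omega(z_u,z_v)=2D_4$, the two nodes are not both in $C_4$. An edge of $Q$ with exactly one end of list $\{1,2\}$ is longer than $D_1$, because every relevant walk in $H$ passes through 1.

If $z_u,z_v\in C_1$, both inner nodes of the short path are therefore in $C_2$. If $z_u,z_v\in C_3$, their neighbours on the long path, at distance $D_3+D_4$, are in $C_1$, and so both middle nodes are in $C_2$. In either case $C_2$ contains a pair at distance $2D_2$, which is impossible. Hence $G$ is 3-colourable. □

### 4.3 Any Fixed Number of Clusters

A *2-to-1 game* is a regular bipartite graph with a 2-to-1 map $\pi_{uv}:[2N]\to[N]$ on each edge, where $u$ is the left end. A labelling $\lambda$ satisfies the edge if $\pi_{uv}(\lambda(u))=\lambda(v)$. The game is *rich* if, for every left vertex $u$, the fibres of the map on a random edge at $u$ form a uniformly random pairing of $[2N]$.

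RICH 2-TO-1 CONJECTURE ([5]; see [4, Conjecture 1.17]). *For every $\theta>0$ there is an $N$ for which it is NP-hard to distinguish satisfiable rich games from those in which every labelling satisfies at most a fraction $\theta$ of the edges.*

Let $\nu$ be a distribution of full support on a finite set $\Sigma$. Call $P\subseteq\Sigma^2$ a **mixing relation** if it is the set of possible transitions of a reversible, irreducible, aperiodic Markov chain with stationary distribution $\nu$. A set $A\subseteq\Sigma^N$ is $P$-*independent* if no $x,x'\in A$, equal or not, are related by $P$ in every coordinate. Such a set has measure at most $1/2$, since two consecutive states of the stationary product chain cannot both lie in it.

We use the following strengthening of a theorem of Dinur, Friedgut and Regev [8].

THEOREM 4 (Friedgut and Regev [15, Corollary 3.2]). *For every mixing relation $P$ and every $\epsilon>0$ there is an $s$ with the following property. For every $N$ and every $P$-independent $A\subseteq\Sigma^N$, there is a $P$-independent set $J$, depending on at most $s$ coordinates, with $\nu^N(A\setminus J)\le\epsilon$.* □

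Let $\tilde\nu$ be the distribution of $y\circ\pi\in\Sigma^{2N}$, where $y\sim\nu^N$ and the fibres of $\pi$ form an independent uniformly random pairing.

LEMMA 9. *For every $\eta>0$ there is an $\epsilon>0$, independent of $N$, such that $\nu^{2N}(Z)\le\epsilon$ implies $\tilde\nu(Z)\le\eta$.*

PROOF. Both distributions are invariant under permutations of coordinates. So at a string $x$ in which each symbol $\sigma$ occurs $2m_\sigma$ times,
$$\frac{\tilde\nu(x)}{\nu^{2N}(x)}=\frac{\Pr[\mathrm{Multinomial}(N,\nu)=m]}{\Pr[\mathrm{Multinomial}(2N,\nu)=2m]}.$$
By Chebyshev's inequality there is a $K$, independent of $N$, such that $|m_\sigma-N\nu(\sigma)|\le K\sqrt N$ for all $\sigma$, except with $\tilde\nu$-probability at most $\eta/2$. For such $m$, Stirling's formula shows that both multinomial probabilities are $\Theta(N^{-(|\Sigma|-1)/2})$, with constants depending only on $\nu$ and $K$. The ratio is therefore at most a constant $C$. Take $\epsilon=\eta/(2C)$. □

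LEMMA 10. *Assume the Rich 2-to-1 Conjecture. Fix mixing relations $P_1,\dots,P_m$ for $\nu$ and an integer $q\ge1$. Given graphs $G_1,\dots,G_m$ on one vertex set $U$, with loops allowed, it is NP-hard to distinguish the following cases.*

- *YES: Some map $U\to\Sigma$ sends every edge of $G_h$ into $P_h$, for all $h$.*
- *NO: Every colouring of $U$ with $q$ colours has a class that contains an edge of each $G_h$.*

PROOF. Choose $t$ with $2^{-t}<1/(4q)$, and put $\gamma=1/(4qt)$. Take $\epsilon$ from Lemma 9 for $\eta=\gamma/(4q)$. Take $s\ge 1$ from Theorem 4, large enough for all the $P_h$. Finally choose $\theta<1/(8q^2ts^2)$.

Given a rich game, create a vertex $(u,x)$ for each left vertex $u$ and $x\in\Sigma^{2N}$, and a vertex $(v,y)$ for each right vertex $v$ and $y\in\Sigma^N$. For every edge $uv$, identify $(v,y)$ with $(u,y\circ\pi_{uv})$. Join $(u,x)$ and $(u,x')$ in $G_h$ if $x,x'$ are related by $P_h$ in every coordinate.

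If $\lambda$ satisfies the game, then $(w,x)\mapsto x_{\lambda(w)}$ respects the identifications and gives the YES case.

Suppose instead that the game has value at most $\theta$. A random labelling satisfies a fraction $1/N$ of the edges in expectation, so $N\ge1/\theta>8qs^2$. Assume, for a contradiction, that in some $q$-colouring each class omits the edges of some $G_h$. Let $A_{w,\alpha}$ be the set of strings $x$ for which $(w,x)$ has colour $\alpha$.

For each left vertex $u$, choose a colour $\alpha(u)$ with $\tilde\nu(A_{u,\alpha(u)})\ge1/q$. This set is $P_h$-independent for some $h$. Theorem 4 and Lemma 9 give a set $J_u$, depending on a set $I_u$ of at most $s$ coordinates, with
$$\nu^{2N}(J_u)\le\tfrac12,\qquad\tilde\nu(A_{u,\alpha(u)}\setminus J_u)\le\eta.$$
Let $J_{uv}=\{y:y\circ\pi_{uv}\in J_u\}$. Call the edge $uv$ *good* if

1. $\nu^N(A_{v,\alpha(u)})\ge1/(2q)$,
2. $\nu^N(A_{v,\alpha(u)}\setminus J_{uv})\le\gamma$, and
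3. $\pi_{uv}$ is injective on $I_u$.

Take a random edge at $u$. By richness, the measures in (1) and (2) have expectations at least $1/q$ and at most $\eta$, respectively. So (1) holds with probability at least $1/(2q)$, and (2) fails with probability at most $1/(4q)$. Condition (3) fails with probability at most $s^2/N<1/(8q)$. Hence at least a fraction $1/(8q)$ of the edges are good.

For a good edge, $J_{uv}$ has positive measure by (1) and (2), and measure at most $1/2$ by (3). In particular $I_u\neq\emptyset$.

Fix $v$ and $\alpha$, and consider the good edges $uv$ with $\alpha(u)=\alpha$. If $t$ of them had pairwise disjoint sets $\pi_{uv}(I_u)$, the corresponding events $J_{uv}$ would be mutually independent. Then (2) would give
$$\nu^N(A_{v,\alpha})\le2^{-t}+t\gamma<1/(2q),$$
contradicting (1). So the union $B_{v,\alpha}$ of a maximal disjoint family of these sets has size at most $ts$ and intersects all of them.

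Label $u$ at random from $I_u$, and $v$ at random from $\bigcup_\alpha B_{v,\alpha}$, choosing arbitrarily when a set is empty. Each good edge is satisfied with probability at least $1/(qts^2)$. So the game has value at least $1/(8q^2ts^2)>\theta$, a contradiction. □

THEOREM 5. *Assume the Rich 2-to-1 Conjecture. For every fixed $k$, every objective $f$ and every $1\le r<\rho(f)$, it is NP-hard to approximate CMFD($f$) within a factor $r$.*

PROOF. Fix a template $T=(H,D,M)$ with $F(T)>rf(D)$.

*Symbols.* A symbol $\sigma\in\Sigma$ consists of a bit and, for each triangle of $H$, one vertex of that triangle. Under $\nu$ these coordinates are independent, the bit is 1 with probability $3/5$, and the other coordinates are uniform.

Each type $\tau$ reads a value $\sigma[\tau]\in L_\tau$. A vertex $i$ reads $i$. An ordered edge $(i,j)$ reads $i$ if the bit is 1 and $j$ otherwise. A triangle reads its own coordinate.

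*Relations.* Each relation is the support of a symmetric distribution of pairs $(\sigma,\sigma')$ with marginals $\nu$. Coordinates that we do not mention are sampled independently.

For $P_0$, the two bits are $(0,1)$, $(1,0)$, $(1,1)$ with probabilities $2/5$, $2/5$, $1/5$. This is a mixing relation.

For each triangle $\tau$ and each type $\tau'$ that is not a vertex, we construct a mixing relation $P_{\tau\tau'}$ on which $\sigma[\tau]\ne\sigma'[\tau']$. If $\tau=\tau'$, let the two values be a uniformly random pair of distinct vertices of the triangle.

Otherwise $\tau$ and $\tau'$ read different coordinates. For each $i$, their probabilities of reading $i$ add up to at most $1/3+3/5<1$. So the two value distributions have a coupling whose support is exactly the set of unequal pairs. To obtain it, reserve a small mass for each unequal pair and apply the weighted form of Hall's theorem to the remainder. This support is a connected bipartite graph, being $K_{3,2}$ or $K_{3,3}$ minus a matching.

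Let $(\sigma[\tau],\sigma'[\tau'])$ and $(\sigma'[\tau],\sigma[\tau'])$ be independent samples of the coupling. Over two steps of the resulting reversible chain, the two coordinates move independently, each by an irreducible chain with positive holding probabilities. Hence the chain is irreducible and aperiodic.

*The instance.* Apply Lemma 10 to these relations, with $q$ equal to the number of maps from types to $[k]$. For each $u\in U$ and each type $\tau$, create $k+1$ copies of a node $(u,\tau)$ with list $L_\tau$.

Call $(\sigma,\sigma')$ *admissible* for $(u,v)$ if it lies in $P_h$ whenever $uv$ is an edge of $G_h$, and if $\sigma=\sigma'$ in case $u=v$. To two distinct nodes that are copies of $(u,\tau)$ and $(v,\tau')$, assign the set
$$S=\{i:\ \sigma[\tau]=\sigma'[\tau']=i\text{ for some admissible }(\sigma,\sigma')\}.$$
Lemma 4 turns these data into an instance.

*The YES case.* Let $u\mapsto\sigma_u$ be the given map, and put all copies of $(u,\tau)$ in cluster $\sigma_u[\tau]$. Every pair $(\sigma_u,\sigma_v)$ is admissible, so this clustering meets $D$ by Lemma 4.

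*The NO case.* Take any clustering. Let $\chi_u(\tau)$ be a cluster containing two copies of $(u,\tau)$, and colour $u$ by the map $\chi_u$. For some $\chi$, the class $U_\chi$ contains an edge of every $G_h$.

Let $\chi(\tau)=\chi(\tau')=\alpha$. We find $u,v\in U_\chi$ for which the set $S$ above lies in $S(\tau,\tau')$. Up to symmetry there are four cases.

- If $\tau$ is a vertex, any $u,v$ will do.
- If $\tau$ is a triangle and $\tau'$ is not a vertex, take an edge $uv$ of $G_{\tau\tau'}$. Then $S=\emptyset$.
- If $\tau=(i,j)$ and $\tau'=(i',j')$ with $j\ne j'$, take $u=v$. The bits are equal, so $S\subseteq\{i\}\cap\{i'\}$.
- If $\tau=(i,j)$ and $\tau'=(i',j)$, take an edge $uv$ of $G_0$. The bits are not both 0, so again $S\subseteq\{i\}\cap\{i'\}$.

Cluster $\alpha$ contains distinct copies of $(u,\tau)$ and $(v,\tau')$, and their distance is $\beta_S(L_\tau,L_{\tau'})\ge\Delta(\tau,\tau')$. So every cluster $\alpha$ has diameter at least $E_\alpha(\chi)$, and the cost is at least $F(T)>rf(D)$. □

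## 5. Two Families of Objectives

### 5.1 Minimizing the Sum of Powers of the Diameters

COROLLARY 1. *Let $p>1$, $f(D)=\sum_iD_i^p$ and $t=(2^p-1)^{1/p}-1$. Then $\rho_3(f)=2^p/(2+t^p)>1$. For every fixed $k\ge3$, achieving a smaller ratio is NP-hard.*

PROOF. Note that $0<t<1$ and $2^p=1+(1+t)^p>2+t^p$. Concavity of the $p$-th root gives $2(2^p-1)^{1/p}\ge2+(2^p-2)^{1/p}$, which is equivalent to $2+(2t)^p\ge2^p$. Hence all five vectors of $\mathcal A(1,1,t)$ cost at least $2^p$. Approximating $t$ by rationals gives the lower bound on $\rho_3(f)$.

For the upper bound, scale a nonzero triple so that $a^p+b^p=2$. Then $a+b\le2$ and $c\le b\le1$. If $c\ge t$, the vector $(a+b,0,0)$ gives ratio at most $2^p/(2+t^p)$. If $c<t$, use $(a,b+c,0)$, whose cost is
$$2+(b+c)^p-b^p\le1+(1+c)^p.$$
The function $(1+(1+c)^p)/(2+c^p)$ increases on $[0,1]$, since its derivative has the sign of $(1+c)^{p-1}(2-c^{p-1})-c^{p-1}>0$. Its value at $t$ is the claimed bound.

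For $k>3$, add $k-3$ nodes to the instances of Proposition 1, each very far from all other nodes. □

For $p=2$ the threshold is $4/(6-2\sqrt3)=1+1/\sqrt3$.

The corollary also shows that the exact algorithms for the sum of diameters need the triangle inequality in full. Given $\lambda>1$, choose $p>1$ with $2^{p-1}<\lambda$. Raise the distances of the hard instances to the power $p$ and round them finely. The new weights satisfy $\omega(u,v)\le\lambda(\omega(u,w)+\omega(w,v))$, and minimizing the plain sum of three diameters on them is NP-hard.

### 5.2 Minimizing the Sum of the Largest Diameters

We use the following recent result: for every fixed $q\ge3$, it is NP-hard to distinguish 3-colourable graphs from graphs that are not $q$-colourable. It is proved in [21], and also follows from [12] together with [18].

THEOREM 6. *Let $f$ be the sum of the $\ell$ largest of the $k$ diameters, and let $h=\lfloor(k+\ell)/2\rfloor$. The ratio $\min\{2,h/\ell\}$ is achievable in polynomial time, and every smaller ratio $r\ge1$ is NP-hard. In particular, unless P = NP, the problem is solvable exactly in polynomial time if and only if $\ell\ge k-1$.*

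PROOF. Ratio 2 is obtained by enumerating balls as in [10]. For ratio $h/\ell$, start from an optimal clustering with diameters $D_i$, and merge triples of pairwise close clusters until it is sparse.

During this process each nonempty cluster carries a set $I$ of indices and has diameter at most $\sum_{i\in I}D_i$. Initially $C_i$ carries $\{i\}$. By Lemma 2, a merged cluster can carry the union of the sets of its two parts of largest diameter, and the third set is discarded. The sets remain disjoint.

After $j$ merges, at most $k-j$ indices remain, and the sum of $|I|-1$ over the clusters is at most $j$. So any $\ell$ clusters carry at most $\min\{k-j,\ell+j\}\le h$ indices. The sparse clustering therefore costs at most the sum of the $h$ largest $D_i$, which is at most $(h/\ell)f(D)$. Lemma 3 finds a clustering that is no worse.

For the lower bound, let $m=\min\{\ell,h-\ell\}$, so that $3m\le k$ and $k-2m\ge\ell$. Given a graph $G$, take $m$ copies of its vertex set, with distance 2 on edges and 1 on non-edges. Add $k-3m$ blocks, each of $k+1$ nodes at mutual distance 1. Different parts are at distance $2\ell$.

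If $G$ is 3-colourable, the optimum is at most $\ell$. Suppose $G$ is not $k$-colourable. A cluster intersecting two parts already costs $2\ell\ge\ell+m$. If there is no such cluster, each copy of $G$ contains a cluster of diameter 2, and each block contains one of diameter 1. These are $k-2m\ge\ell$ distinct clusters, so the cost is again at least $\ell+m$. Finally, $(\ell+m)/\ell=\min\{2,h/\ell\}$. □

## 6. Concluding Remarks

With a fixed number of clusters, the loss in approximation comes from nodes that could belong to three different clusters. The sum of diameters loses nothing because three such clusters can be merged for free. For other objectives, $\rho(f)$ measures the cheapest way to remove the ambiguity.

Two gaps remain for $k\ge4$ and general $f$. First, Theorem 1 takes quasi-polynomial time. Clique separators avoid the branching for three clusters, but we do not know a substitute in general. Second, Theorem 5 is conditional. The conjecture enters only through Lemma 10, so an unconditional proof of that lemma would remove it. It would also be useful to have a closed form for $\rho(f)$ for sums of powers with more than three clusters.
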